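# Learning Foraging Thresholds When Prey Escape: Optimal Regret with Two Remembered Prey

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We consider a lizard that knows neither how many prey its habitat supplies nor how likely a prey is to escape. We assume that prey arrive as a Poisson process, that the lizard can see how long a chase would take, and that the yield of a chase per unit time is a nonincreasing function of a visible cue, such as distance. We give a randomized learning algorithm that stores the cues of two prey, one duration and five integer counters. In every such habitat and at every time $T$, its expected catch is at least $\rho T-C\sqrt{\rho T}$, where $\rho$ is the optimal rate of capture and $C$ is an absolute constant. Apart from the value of $C$, no algorithm has a better worst-case guarantee, whatever its memory. The capture rate of the learned threshold converges to $\rho$ with probability one.

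## 1. Introduction

An anole watches for insects from a perch. While it runs after one it misses the others, so it should ignore insects beyond some distance. Roughgarden [12] proposed that the lizard learns this *foraging threshold* by chasing a prey exactly when the round trip is shorter than its average time per capture so far. Goldberg, Hart and Wilson [5] proved that this rule converges to the optimal threshold when prey land uniformly on the ground and never escape. They singled out escape as the generalization that would be much harder to analyze.

The question behind this work is whether an animal with little memory, born into an unknown habitat, can forage almost optimally within its lifetime. A convergence theorem does not settle this. We show in Section 2 that, even without escape, there are habitats in which Roughgarden's rule obtains an arbitrarily small fraction of the optimal catch for an arbitrarily long time. Escape adds a second difficulty, since the lizard can learn the value of a chase only by making it.

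We answer the question for habitats with Poisson arrivals in which the lizard sees the duration of each chase and can rank prey by profitability, without knowing the profitabilities themselves. Distance provides such a ranking whenever farther prey are at least as likely to escape. We assume no smoothness, and no given bound on abundance or distance. Let $\rho$ be the optimal capture rate, and call $\rho T$ minus the expected catch by time $T$ the *regret*.

- One algorithm, with no parameters to set, has regret at most $C\sqrt{\rho T}$ in all these habitats and at all times (Theorem 1). Thus it reaches efficiency $1-\varepsilon$ in the time that a fully informed lizard needs to catch $O(1/\varepsilon^2)$ prey.
- The capture rate of its threshold converges almost surely to $\rho$. In Roughgarden's wedge, with a finite range of vision and any nonincreasing capture probability, the foraging radius converges to the optimal radius (Theorem 2).
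- The order $\sqrt{\rho T}$ cannot be improved (Theorem 3).
- If there are $d$ species, which can be ranked only within each species, then $O(d)$ stored quantities suffice for regret $O(d^2\sqrt n\log^3(dn))$. Here the lizard must be given $T$ and an upper bound $n\ge16$ on $\rho T$ (Theorem 4).

Rules that compare an opportunity with the lifetime average go back to McNamara [8] and McNamara and Houston [9]. Neely [10] and Tang et al. [14] obtained optimal rates for related Robbins–Monro rules. In those problems the value of each option is known when it is offered, and the constants depend on bounds for the durations.

The closest work is that of Boursier, Garrec, Perchet and Scarsini [3], who study the same accept-or-reject problem with a known arrival rate $\lambda$ and bounded durations. Their regret bound for known rewards is of order $\lambda\sqrt{\lambda T+1}$ times the bounds on rewards and durations. They also treat unknown Hölder rewards and, in an appendix, monotone profitability. So the exponent $1/2$ is not new. What is new, to our knowledge, is a bound that depends on the habitat only through the optimal catch, has no logarithmic factor, and is attained with a fixed number of registers and no prior information. This matters when prey are plentiful, because $\lambda$ can be arbitrarily large while $\rho$ stays fixed.

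Several ingredients come from elsewhere. Assadi and Wang [2] use an incumbent and a stream of challengers to find the best coin with little memory. Comparing a share of food with a share of time is the idea of melioration [7], and we make the comparison by Wald's sequential test on discordant pairs [15]. Our problem is related to one-dimensional convex bandit optimization [1], where logarithmic factors in the error of the final answer were recently removed [4]. However, the coordinate in which our objective is concave is unknown to the lizard, and the lizard pays for every trial. Small-memory selection by comparisons is studied in [6, 11].

## 2. Formulation of the Model

A prey has a *rank* $x\in\mathbb R$, a round-trip pursuit time $h>0$, and a capture probability $p$. Prey arrive as a Poisson process with intensity $dt\,\mu(dx\,dh\,dp)$, where $\mu$ has finite total mass $\lambda$. A lizard on its perch sees $x$ and $h$, but not $p$, and must decide at once whether to chase. A chase lasts $h$ and succeeds with probability $p$, and a capture is counted on return. Prey that arrive during a chase are not seen. We also allow *free captures*, which occur at a Poisson rate $\kappa\ge0$ while the lizard is on its perch.

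A *habitat* is a pair $(\mu,\kappa)$ that satisfies

$$p/h=\theta(x)\quad\text{for some nonincreasing function }\theta\text{ of the rank.}\tag{M}$$

The lizard knows none of $\mu,\kappa,\theta$. Ties in rank are broken at random, so we may assume that ranks have no atoms (see the Appendix).

In [5] the rank is the distance, $h=2x/v$ for running speed $v$, $p=1$ and $\kappa=0$. Condition (M) continues to hold for any distribution of distances and any nonincreasing $p(x)$.

The model also covers energy. Suppose that a chase yields a random energy in $[0,e_{\max}]$, and that waiting and pursuit cost $e_w\le e_p$ per unit time, where these three constants are known. The lizard counts a yield $e$ as a capture with probability $e/e_{\max}$, and simulates free captures at rate $(e_p-e_w)/e_{\max}$. Its expected net energy at time $T$ is then $e_{\max}$ times its expected catch, minus $e_pT$. Condition (M) now refers to the mean yield per unit of pursuit time.

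A *diet* is a measurable set $A$ of prey to be chased. Its long-run capture rate is $(\kappa+\int_Ap\,d\mu)/(1+\int_Ah\,d\mu)$. As in the classical prey model [13], let $\rho$ be the unique root of

$$\rho=\kappa+\int(p-\rho h)^+d\mu .\tag{1}$$

We assume $\rho>0$, and note that $\rho\le\kappa+\lambda$. The *loss rate* of $A$ is

$$\ell(A)=\rho-\kappa-\int_A(p-\rho h)\,d\mu=\int_{A^c}(p-\rho h)^+d\mu+\int_A(\rho h-p)^+d\mu\ \ge 0.\tag{2}$$

Hence no diet has rate above $\rho$, and $A^*=\{\theta(x)>\rho\}$ has rate $\rho$. Let $N_T$ be the number of captures by time $T$. The regret is $\rho T-\mathrm E N_T$.

To see why a new algorithm is needed, start Roughgarden's rule with time $t_0$ on its clock and one prey counted. Let $p=1$. Let near prey have $h=\eta<t_0/2$ and arrival rate $1/\eta$, so that $\rho\ge1/(2\eta)$, and let far prey have $h=t_0/2$. Until the lizard sees a near prey, its average time per capture exceeds $t_0/2$, so it chases every far prey. Now fix $T$ and let the arrival rate of far prey tend to infinity. With probability tending to one, the first $\lceil2T/t_0\rceil$ prey seen are all far. The expected catch is therefore at most $2T/t_0+o(1)$, which is at most a fraction $4\eta/t_0+o(1)$ of $\rho T$. This lizard is too busy to discover that it should be more selective.

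We now describe the algorithm.

**Bouts.** The lizard holds a time scale $\sigma$ and completely ignores prey with $h>\sigma$. Every other prey that it sees, chased or not, is *marked* independently with probability $h/\sigma$. While the lizard is on its perch, an internal alarm rings at Poisson rate $1/\sigma$. A *threshold* is a rank or $\pm\infty$. In a *bout* with threshold $x$, the lizard chases the prey of rank at most $x$. The bout ends when the alarm rings or when the lizard returns from chasing a marked prey. The end of a bout thus samples how the lizard spends its time.

**Contests.** A contest between an incumbent threshold and a challenger has two integer parameters, $j$ and $K$. The *band* is the set of ranks between the two thresholds. In each round, with probability $1/j$ a fair coin chooses the winner. Otherwise the lizard performs two bouts with the wider threshold, and the winner is determined as follows.

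- The wider threshold wins if the first bout does not end with a prey in the band, and the first capture of the second bout is in the band.
- The narrower threshold wins if the first bout ends with a prey in the band, and the first capture of the second bout is outside the band. Free captures count as outside.
- In all other cases, including a second bout with no capture, neither wins.

The challenger's score starts at 1, rises by 1 with each of its wins, and falls by 1 with each of its losses. It is discarded at score 0. It is *adopted* as the new incumbent at score $K$.

**Trials.** Trial $k$ has four steps.

1. Perform $k$ bouts with the incumbent.
2. Draw $j\in\{4,16,64,\dots\}$ with probability $3/j$. If $\sqrt j>k$, end the trial. Otherwise put $K=1+\lfloor k/\sqrt j\rfloor$.
3. Choose the direction "narrower" with probability $3/4$ and "wider" with probability $1/4$. Perform $j$ bouts with the incumbent. The challenger is the rank nearest to the incumbent, on the chosen side, among the marked prey seen in these bouts. If there is none, it is $-\infty$ or $+\infty$ respectively.
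4. Hold a contest with parameters $j,K$.

Since $\sqrt j$ is a power of two, $K$ is found by repeated halving. It satisfies

$$K\ge2,\qquad k/\sqrt j\le K\le2k/\sqrt j.\tag{3}$$

**Phases.** A phase opens with four bouts at threshold $-\infty$. The first incumbent is the least rank of a marked prey seen in them, or $+\infty$ if there is none. Trials $k=2,3,\dots$ follow. After the opening the lizard keeps a *reserve*, which starts at 0, gains 1 per capture and loses 2 per bout. If the reserve is negative at the end of a bout, the lizard doubles $\sigma$ and starts a new phase. At the very beginning it waits, without chasing, for the first prey or free capture. The length $\sigma_0$ of this wait is the first value of $\sigma$.

Apart from a few control bits, the lizard stores two thresholds, $\sigma$, and five integers: $k$, $j$, a bout counter, the score and the reserve.

## 3. Overview

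We measure a threshold by its *load* $L$, the total time spent per unit of waiting time. The capture rate is a concave function of $1/L$ (Lemma 2). The marks let the lizard draw a challenger whose load differs from $L$ by a random factor with a known distribution, although it knows neither load (Lemma 3). A contest is a gambler's ruin that favors the better threshold (Lemmas 4 and 5).

Let $G$ be the fraction by which the incumbent's rate falls short of $\rho$. Trial $k$ costs about $kG+1$ prey, and mistaken adoptions add only $O(1/k^2)$ to $G$ in expectation (Lemma 6). If the load is at most twice the optimal load $L^*$, a trial reduces $G$ by a constant factor with probability at least of order $G$ (Lemma 7). These effects balance when $G$ is about $1/k$. Each trial then costs $O(1)$ prey, and $n$ bouts contain only $O(\sqrt n)$ trials.

A lizard whose load is far too high improves slowly. The preference for narrower challengers pushes it out of this region (Lemma 8). As in [5], a potential function combines the estimates. Ours is

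$$\Phi_k=L_k/L^*+M\ln(1+kG_k),$$

where $M$ is an absolute constant. The first term falls when the load is too high, and the second falls otherwise. Lemma 9 shows that $\mathrm E\Phi_k$ is bounded. Lemma 10 shows that the reserve finds a suitable time scale, and Theorems 1 and 2 follow.

## 4. Technical Results

The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line. For any strategy, let $A_t$ be its diet at time $t$. Define its *loss* $\Lambda(T)$ to be the integral of $\ell(A_t)$ over the times $t\le T$ at which the lizard is on its perch.

**Lemma 1:** Every strategy satisfies $0\le\rho T-\mathrm EN_T\le \mathrm E\Lambda(T)+1$. If all prey have $h\le1$, then also $\rho T-\mathrm EN_T\ge \mathrm E\Lambda(T)-\rho$.

**Proof:** Let $T'$ be the end of the chase in progress at $T$, with $T'=T$ if there is none. The compensation formula and (2) give $\mathrm E[\rho T'-N_{T'}]=\mathrm E\Lambda(T)$. Both bounds involving $\Lambda$ follow, since $N_T\le N_{T'}\le N_T+1$. For nonnegativity, modify the strategy so that it sits out the remaining time instead of starting a chase that would end after $T$. This does not decrease $N_T$, and it makes $T'=T$. ∎

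Fix $\sigma$ and put $B=\rho\sigma$. For a threshold with diet $A$ (which excludes prey with $h>\sigma$), define

$$L=1+\int_Ah\,d\mu,\qquad F(L)=\sigma\Big(\kappa+\int_Ap\,d\mu\Big),\qquad g(L)=F(L)/L.$$

As the threshold increases, $L$ moves continuously through a finite interval $[1,L_{\max}]$. Thresholds with equal loads have the same diet up to a null set, so $F$ is well defined. The capture rate of the diet is $g(L)/\sigma$, so $g\le B$. Put $G(L)=1-g(L)/B\in[0,1]$. An *incident* is a capture or the end of a bout, where a chase that gives both counts once.

**Lemma 2:**

(a) A bout with load $L$ has expected catch $g(L)$ and expected loss $BG(L)$. Its number of incidents is geometric with a mean $Z$ that satisfies $g(L)\le Z\le1+g(L)$. It lasts longer than $\sigma/2$ with probability at least $1/2$.

(b) If $B\ge1$, then $G(L^*)=0$ for some load $L^*$. If $L\neq L^*$ and $L'$ lies between $L$ and $L^*$, then

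$$G(L)-G(L')\ \ge\ G(L)\,\frac{|1/L-1/L'|}{|1/L-1/L^*|}.\tag{4}$$

For $L\ge L^*$,

$$G(L)\le1-L^*/L\le\ln(L/L^*).\tag{5}$$

**Proof:** (a) Per unit of waiting time, bouts end at rate $L/\sigma$, captures occur at rate $F(L)/\sigma$, and loss accrues at rate $\rho L-F(L)/\sigma$. The expected waiting time in a bout is $\sigma/L$, which gives the two expectations. Incidents occur at a rate $ZL/\sigma$ that lies between $F(L)/\sigma$ and $(L+F(L))/\sigma$. Each incident independently ends the bout with probability $1/Z$.

By compensation, the probability that the bout ends within time $t$ is $1/\sigma$ times the expected sum of its waiting time before $t$ and the durations of its chases that finish by $t$. This is at most $t/\sigma$.

(b) The diet $A^*$ is an initial segment of the ranks, and its prey have $h<p/\rho\le\sigma$. So it is the diet of a threshold, whose load we call $L^*$. By (M), $F$ is the integral of a nonnegative nonincreasing slope, so it is nondecreasing and concave. Hence $u\mapsto uF(1/u)$ is concave, which means that $G$ is a convex function of $1/L$. This gives (4). Finally, $F(L)\ge F(L^*)=BL^*$ gives (5). ∎

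In Lemmas 3–9 we assume $B\ge1$ and consider an *unending phase*, in which the reserve is ignored. In Lemmas 3–8 we condition on the history before trial $k$. We write $L$ for the incumbent's load, $L'$ for the challenger's load, and

$$G=G(L),\qquad Y=L/L^*,\qquad I=G(L)-G(L').$$

The values of $G$ and $Y$ after the trial are $G_{\rm new}$ and $Y_{\rm new}$.

**Lemma 3:** Given $j$ and the direction, we may write $L'=\max(1,Le^{-\xi})$ for a narrower challenger and $L'=\min(L_{\max},Le^{\xi})$ for a wider one, where $\xi$ is exponential with mean $1/j$. The first incumbent of a phase has load $\min(L_{\max},e^\xi)$ with $j=4$.

**Proof:** Label each marked prey with the load of the threshold at its rank. Label each ring of the alarm with an independent uniform number in $[0,1]$. Per unit of waiting time, labels arrive with constant intensity $1/\sigma$ on $[0,L_{\max}]$, and each label below $L$ ends a bout.

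The $j$ labels that end the bouts are therefore independent and uniform on $[0,L]$. For $y\ge1$, their maximum is below $L/y$ with probability $y^{-j}$. If $yL<L_{\max}$, the probability that $j$ labels fall in $[0,L]$ before any falls in $(L,yL]$ is also $y^{-j}$. The opening of a phase is the wider case with $L=1$ and $j=4$. ∎

Given $j$ and the challenger, let $q_+$ and $q_-$ be the probabilities that the challenger wins and loses a round. Put $D=q_+-q_-$.

**Lemma 4:** $D$ has the sign of $I$, and $|D|\ge\frac38e^{-\xi}|I|$. If the challenger is wider, then $D\le G$. Also,

$$\frac1{2j}\le\min(q_+,q_-)\le\xi+\frac1j.$$

**Proof:** Let $L_0\le L_1$ be the two loads, and let $Z$ be the mean number of incidents at load $L_1$. The first bout of a round ends in the band with probability $w=1-L_0/L_1\le\xi$. Independently, the first incident of the second bout is a capture in the band with probability $(F(L_1)-F(L_0))/(ZL_1)$. It is a capture outside the band with probability $F(L_0)/(ZL_1)$. So when the coin is not used, the winning probability of the wider threshold minus that of the narrower is

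$$\frac{(1-w)(F(L_1)-F(L_0))-wF(L_0)}{ZL_1}=\frac{L_0}{L_1}\cdot\frac{g(L_1)-g(L_0)}{Z}.$$

Thus $D=(1-1/j)(L_0/L_1)BI/Z$. The first claim follows from $j\ge4$, $L_0/L_1\ge e^{-\xi}$ and $Z\le2B$.

For a wider challenger with $I>0$ we have $Z\ge g(L')$, so $D\le1-g(L)/g(L')\le G$. Finally, the coin gives each side probability $1/(2j)$, and the narrower side wins with probability at most $w+1/(2j)$. ∎

**Lemma 5:** Let $\pi$ be the probability of adoption, given $j$ and the challenger.

(a) If $D\ge0$, then $\max(1/K,\,D/q_+)\le\pi\le1/K+D/q_+$.

(b) If $D<0$, then $\pi\le1/K$ and $\pi\le4q_+/(K^2|D|)$.

(c) The expected number of rounds is at most $2jK$. If $D<0$, it is also at most $1/|D|$.

**Proof:** Put $q=q_-/q_+$, so that $1-q=D/q_+$. The gambler's ruin formula is $\pi=1/(1+q+\dots+q^{K-1})$, and it implies $\pi=1-q+q^K\pi$. If $q\le1$, then $q^K\pi\le1/K\le\pi$, which gives (a). If $q>1$, then $q^s\ge1+s(q-1)$. Hence $1/\pi\ge K+(q-1)K^2/4$, which gives (b).

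Let $u_s$ be the expected number of upward steps from score $s$, for $1\le s<K$, and put $u_K=0$. The expected number of downward steps from $s$ is $qu_s$. Counting crossings between $s$ and $s+1$ gives $u_s=\pi+qu_{s+1}$, so $u_s=\pi(1+q+\dots+q^{K-1-s})$. Both $u_s$ and $qu_s$ are therefore at most 1. The score thus changes at most $2K$ times in expectation, and each round changes it with probability at least $1/j$. This gives the first bound in (c). By Wald's identity, $D$ times the expected number of rounds is $K\pi-1\ge-1$, which gives the second. ∎

**Lemma 6:**

(a) The expected sum of $G(\cdot)$ over the bouts of trial $k$ is at most $C(kG+1)$.

(b) $\mathrm E(G_{\rm new}-G)^+\le C/k^2$.

**Proof:** (a) By Lemma 5(c) and (3), the expected number of bouts is at most

$$k+\sum_{j\le k^2}\frac3j\,(j+4jK)\le k+3\log_2k+24k\sum_jj^{-1/2}\le28k,$$

where $j$ runs over $4,16,\dots$. Charge $G$ for each bout. A further charge of $|I|$ per bout arises only in a contest with a wider challenger that has $I<0$. By Lemmas 4 and 5(c), its expected total is at most $2|I|/|D|\le\frac{16}3e^\xi$. We finish by noting that $\mathrm Ee^\xi=j/(j-1)\le4/3$.

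(b) If $I<0$, then $q_+\le\xi+1/j$. Lemmas 4 and 5(b), with (3), give

$$\pi|I|\le\frac{32}{3}\,\frac{j}{k^2}\,e^\xi\Big(\xi+\frac1j\Big).$$

For every $j$ we have $\mathrm E[e^\xi(\xi+1/j)]=j/(j-1)^2+1/(j-1)\le4/j$. ∎

**Lemma 7:** If $Y\le2$ and $kG\ge32$, then $\Pr(G_{\rm new}\le3G/4)\ge cG$.

**Proof:** Put $\delta=|\ln Y|$, which is positive because $G>0$. We first find a direction and a number $\eta\in[G/2,1]$ such that $I\ge G/4$ whenever $\eta/2\le\xi\le\eta$.

*Case 1: $L<L^*$.* Take the wider direction and $\eta=\min(1,\delta+G/2)$. If $\xi\le\delta$, then (4) gives

$$I\ge G\,\frac{1-e^{-\xi}}{1-e^{-\delta}}\ge G\,\frac{\eta/4}{\eta}.$$

If $\xi>\delta$, then $L^*\le L'\le L^*e^{G/2}$, and (5) gives $I\ge G/2$.

*Case 2: $L^*<L\le2L^*$.* Take the narrower direction and $\eta=\delta$. Then $G\le\eta\le\ln2$ by (5), and (4) gives

$$I\ge G\,\frac{e^\xi-1}{e^\eta-1}\ge G\,\frac{\eta/2}{2\eta}.$$

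In either case choose $j\in\{4,16,\dots\}$ with $4\le j\eta<16$. Then $j<32/G\le k$, so this value leads to a contest. It is drawn with probability $3/j>3\eta/16$. The required direction has probability at least $1/4$, and $\xi\in[\eta/2,\eta]$ has probability at least $e^{-8}(1-e^{-2})$.

When all three events occur, Lemma 4 gives $D\ge G/30$ and $q_-\le5\eta/4$. By Lemma 5(a),

$$\pi\ge\frac D{q_-+D}\ge\frac{G}{60\eta}.$$

Multiplying the four probabilities cancels $\eta$. ∎

**Lemma 8:** If $Y\le2$, then $\mathrm EY_{\rm new}-Y\le C(G+1/k)$. If $Y>2$, then $\mathrm EY_{\rm new}-Y\le-c(G+Y/k)$.

**Proof:** Only the adoption of a wider challenger increases $Y$. The increase is at most $Y(e^\xi-1)$, and $\mathrm E(e^\xi-1)=1/(j-1)$.

*Case 1: $Y\le2$.* By Lemmas 4 and 5, a wider challenger has $\pi\le\sqrt j/k+2jG$. The expected increase is thus at most

$$\sum_j\frac3j\cdot\frac2{j-1}\Big(\frac{\sqrt j}k+2jG\Big)\le C\Big(G+\frac1k\Big).$$

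*Case 2: $Y>2$.* Fix a value of $j$ that leads to a contest. By (4), a wider challenger has $I\le0$, so $\pi\le1/K$. The expected increase in $Y$ is therefore at most $Y/(4K(j-1))$.

A narrower challenger with $\xi\le\ln2$ has load $Le^{-\xi}>L^*$. It has $I\ge0$, so $\pi\ge1/K$. Hence the expected decrease $\Delta_j=\mathrm E[(Y-Y_{\rm new})^+\mid j]$ satisfies

$$\Delta_j\ge\frac{3Y}{4K}\,\mathrm E[1-e^{-\xi};\ \xi\le\ln2]\ge\frac{3Y}{4K}\Big(\frac1{j+1}-2^{-j}\Big).$$

We have $\frac52\big(\frac1{j+1}-2^{-j}\big)\ge\frac1{j-1}$. For $j=4$ this reads $11/32\ge1/3$, and for $j\ge16$ the bracket exceeds $1/(2(j-1))$. So $\frac56\Delta_j$ cancels the expected increase for every $j$. Since $k\ge2$, the value $j=4$ always leads to a contest, and we obtain $\mathrm EY_{\rm new}-Y\le-\Delta_4/8$.

Given $j=4$, with probability at least $c$ the challenger is narrower and $1/2\le\xi\le\ln2$. Its adoption then lowers $Y$ by at least $Y/3$. By (4), it has $I\ge G(e^\xi-1)/(Y-1)\ge G/(2Y)$. Lemmas 4 and 5(a), with $K\le k$, give $\pi\ge\max(1/k,D)\ge c(1/k+G/Y)$. Therefore $\Delta_4\ge c(Y/k+G)$. ∎

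Let $G_k$ and $Y_k$ be the values at the start of trial $k$. Let $\Gamma_n$ be the sum of $G(\cdot)$ over the first $n$ bouts after the opening.

**Lemma 9:** $\mathrm E\Gamma_n\le C\sqrt n$ for all $n\ge1$, and $G_k\to0$ with probability one.

**Proof:** Replacing $k$ by $k+1$ raises $\ln(1+kG)$ by at most $1/k$. For fixed $k$, an increase in $G$ raises it by at most $k$ times that increase. If $kG\ge32$, reducing $G$ by a quarter lowers it by at least $\ln(8/7)$. Thus Lemmas 6(b) and 7 give

$$\mathrm E\big[\ln(1+(k+1)G_{k+1})-\ln(1+kG_k)\mid\text{past}\big]\le \frac Ck-c\,G_k\mathbf 1\{Y_k\le2\}.$$

(When $kG_k<32$, the last term is absorbed into $C/k$.)

Put $\Phi_k=Y_k+M\ln(1+kG_k)$. Choose $M\ge1$ so large that, when $Y_k\le2$, the negative term above outweighs the term $CG_k$ in Lemma 8. In that case $Y_k/k\le2/k$. So in both cases of Lemma 8,

$$\mathrm E[\Phi_{k+1}-\Phi_k\mid\text{past}]\le-c_1\Big(G_k+\frac{Y_k}k\Big)+\frac{C_1}k,\tag{6}$$

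with absolute constants $c_1\in(0,1]$ and $C_1$.

Since $\Phi_k\le M(Y_k+kG_k)$, inequality (6) implies

$$\mathrm E\Phi_{k+1}\le\Big(1-\frac{c_1}{Mk}\Big)\mathrm E\Phi_k+\frac{C_1}k.$$

By Lemma 3 and $L^*\ge1$, we have $\mathrm E\Phi_2\le4/3+M\ln3$. By induction, $\mathrm E\Phi_k\le\max(\mathrm E\Phi_2,\,C_1M/c_1)$ for all $k$.

Now multiply (6) by $k$ and sum by parts. Since $\Phi\ge0$,

$$c_1\sum_{k=2}^mk\,\mathrm EG_k\le2\,\mathrm E\Phi_2+\sum_{k=3}^m\mathrm E\Phi_k+C_1m\le Cm.\tag{7}$$

Trial $k$ has at least $k$ bouts, so the first $n$ bouts lie in trials $2,\dots,\lceil2\sqrt n\rceil$. Lemma 6(a) and (7) give $\mathrm E\Gamma_n\le C\sqrt n$.

By Lemma 6(b), $\sum_k(G_{k+1}-G_k)^+$ is almost surely finite, so $G_k$ converges. By (7), $\liminf \mathrm EG_k=0$. Bounded convergence shows that the limit is 0. ∎

We now restore the reserve.

**Lemma 10:** A phase with $B<1$ has at most six bouts in expectation. There is an absolute constant $B_0\ge8$ such that a phase with $B\ge B_0$ ends with probability at most $1/4$.

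**Proof:** If $B<1$, each bout changes the reserve by at most $-1$ in expectation, and the reserve never falls below $-2$. By optional stopping, the expected number of bouts after the four opening ones is at most 2.

Now let $B\ge8$. Let $Q_n$ be the catch in the first $n$ bouts after the opening of an unending phase. We must show that, for large $B$, $Q_n\ge2n$ for all $n$ with probability at least $3/4$.

By Lemma 2(a), $Q_n-B(n-\Gamma_n)$ is a martingale whose increments have conditional variance at most $2Z^2\le8B^2$. Lemma 9 and the inequalities of Markov and Chebyshev give

$$\Pr(Q_n<Bn/2)\le\Pr(\Gamma_n>n/4)+128/n\le C/\sqrt n.$$

Choose a power of two $n_0$ such that these bounds, summed over the powers of two $n\ge n_0$, total at most $1/8$. This $n_0$ is an absolute constant. Since $Q_n$ is nondecreasing, with probability at least $7/8$ we have $Q_n\ge Bn/4\ge2n$ for every $n\ge n_0$.

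For smaller $n$ it suffices that $Q_1\ge2n_0$. The first incumbent has load $L=\min(L_{\max},e^\xi)$, where $\xi$ has mean $1/4$. If $L\ge L^*$, then (5) gives $g(L)\ge Be^{-\xi}$. If $L<L^*$, then (4), applied to the loads $1$ and $L$, gives $g(L)\ge B(1-e^{-\xi})$. Every incident of a bout, except possibly the last, is a capture. So by Lemma 2(a),

$$\Pr(Q_1<2n_0)\le \mathrm E\min\Big(1,\ \frac{2n_0}{B\min(e^{-\xi},1-e^{-\xi})}\Big).$$

The right side depends only on $B$ and tends to 0 as $B\to\infty$. Choose $B_0$ to make it at most $1/8$. ∎

**Theorem 1:** There is an absolute constant $C$ such that, in every habitat satisfying (M) and for every $T>0$, the algorithm of Section 2 has

$$\mathrm EN_T\ge\rho T-C\sqrt{\rho T}.$$

**Proof:** Consider a phase with $B\ge1$. Loss rates are nonnegative. So the contribution of the phase to $\Lambda(T)$ is at most the loss in those bouts of the unending phase that begin within time $T$ of its start.

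Put $n_1=\lceil8T/\sigma\rceil$. For $n\ge n_1$, bout $n+1$ after the opening begins within time $T$ only if at most $n/4$ of the preceding $n$ bouts last longer than $\sigma/2$. By Lemma 2(a) and comparison with a binomial variable, this has probability at most $e^{-n/8}$. The expected contribution is therefore at most

$$B\Big(4+\mathrm E\Gamma_{n_1}+\sum_{n\ge n_1}e^{-n/8}\Big)\le CB(\sqrt{\rho T}+1),$$

by Lemma 9 and $T/\sigma\le\rho T$. By Lemma 10, a phase with $B<1$ contributes at most $6B$, so the same bound holds for it.

Condition on $\sigma_0$. Phase $\nu=0,1,\dots$ has $B=2^\nu\rho\sigma_0$. The values of $B$ below $B_0$ sum to at most $2B_0$. The first value that is at least $B_0$ is at most $2B_0+\rho\sigma_0$. From then on, each phase doubles $B$, while the probability of reaching it falls by a factor of at least 4. Hence

$$\sum_\nu2^\nu\rho\sigma_0\,\Pr(\text{phase }\nu\text{ occurs}\mid\sigma_0)\le6B_0+2\rho\sigma_0.$$

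The loss in the initial wait is at most $\rho\sigma_0$, and $\mathrm E[\rho\sigma_0]=\rho/(\lambda+\kappa)\le1$. We conclude that

$$\mathrm E\Lambda(T)\le C(\sqrt{\rho T}+1).\tag{8}$$

Lemma 1 now proves the theorem when $\rho T\ge1$. When $\rho T<1$, the regret is at most $\rho T\le\sqrt{\rho T}$. ∎

**Theorem 2:** In every habitat satisfying (M), with probability one there are finitely many phases and the capture rate of the incumbent's diet converges to $\rho$.

In particular, suppose that prey land uniformly on a wedge of finite radius $X_{\max}$, the rank is the distance $x$, $h=2x/v$, $\kappa=0$, and $p(x)$ is nonincreasing. Then the radius of the incumbent's diet converges with probability one to the optimal radius $X^*=\sup\{x\le X_{\max}:p(x)>2\rho x/v\}$.

**Proof:** By Lemma 10, almost surely some phase never ends, and that phase has $B\ge1$. In it the incumbent has rate $\rho(1-G_k)$, which tends to $\rho$ by Lemma 9.

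In the wedge, the rate is a continuous function of the radius on $[0,X_{\max}]$. The function $p(x)-2\rho x/v$ is strictly decreasing, so by (2) the only radius with rate $\rho$ is $X^*$. The second claim follows by compactness. ∎

The next result is a standard two-point argument. We include it to show that Theorem 1 is sharp even without escape.

**Theorem 3:** For every sufficiently large $T$ and every strategy, there is a habitat with $p=1$, $\kappa=0$ and $1/2\le\rho\le2$ in which the regret at time $T$ is at least $c\sqrt{\rho T}$.

**Proof:** Put $\varepsilon=T^{-1/2}$ and rank prey by $h$. In both of two habitats, far prey have $h=1$ and arrival rate 1. Near prey have $h=1/2$, with rate $2+\varepsilon$ in the first habitat and $2-\varepsilon$ in the second. The optimal rates are

$$\frac{2+\varepsilon}{2+\varepsilon/2}\ge1+\frac\varepsilon6\qquad\text{and}\qquad\frac{3-\varepsilon}{3-\varepsilon/2}\le1-\frac\varepsilon6.$$

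So far prey should be refused in the first habitat and accepted in the second. By (2), the wrong choice has loss rate at least $\varepsilon/6$.

Consider the first $W=T/8$ units of waiting time. The strategy's choices are determined by its own coins and by the arrivals during that time. The relative entropy between the two laws of these arrivals is at most $4\varepsilon^2W=1/2$, so their total variation distance is at most $1/2$. Hence in one of the habitats, with probability at least $1/4$, the choice is wrong for at least $W/2$ units of waiting time.

These $W$ units are completed by time $T$ unless more than $7W$ prey are seen in them. The number seen is Poisson with mean at most $4W$, so this has probability at most $1/8$ for large $T$. Thus $\mathrm E\Lambda(T)\ge\varepsilon W/96=\sqrt T/768$, and Lemma 1 completes the proof. ∎

Because (8) is uniform in $\kappa$, the algorithm can serve as a subroutine when the lizard has no ranking across species.

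**Theorem 4:** Suppose that $\kappa=0$, that prey belong to $d$ recognizable species, and that (M) holds within each species, with its own function $\theta$. Given $T$ and $n\ge\max(\rho T,16)$, there is an algorithm that stores $O(d)$ ranks and numbers and has regret at most $Cd^2\sqrt n\log^3(dn)$ at time $T$.

**Proof:** Rescale time so that $T=n$ and $\rho\le1$, and put $\varepsilon=n^{-1/2}$. Let $\mu_a$ be the intensity of species $a$, and let $S_a(r)=\int(p-rh)^+d\mu_a$. By (1), $\rho=\sum_aS_a(\rho)$. We test a target rate $r$ by asking each species to pay for a share of the waiting time.

*Agents.* For $0<s\le r\le1$, an *agent* for species $a$ with share $s$ is a copy of our algorithm. It handles the prey of species $a$ with $h\le1/r$ and receives simulated free captures at rate $r-s$. Its clock stops while other species are chased. Its *debt* is $s$ times its waiting time, plus $r$ times its pursuit time, minus its real captures.

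Suppose $s\le S_a(r)$. By (1), the optimal rate in the agent's habitat is at least $r$. It is also at most $r-s+\rho\le2$. So the drift of the debt is at most the agent's loss rate. Book each chase when it starts, and stop the agent at time $n$ on its clock. The jumps $rh-\mathbf 1\{\text{capture}\}$ have squares at most $rh+\mathbf 1\{\text{capture}\}$. By Lemma 1, the martingale part of the debt therefore has variance at most $3n+2$. By (8) and Doob's inequality, the expected maximum debt is at most $C\sqrt n$.

Call an agent *bankrupt* when its debt is at least $A_0\sqrt n$ while the lizard is on its perch. For a suitable absolute constant $A_0\ge4$, an agent with $s\le S_a(r)$ goes bankrupt by time $n$ with probability at most $1/2$. No agent's debt exceeds $A_0\sqrt n+1$ up to bankruptcy.

*Episodes.* An episode with target $r$ starts with $U_a=1$ for all $a$. If $\sum_aU_a-r\le\varepsilon$, it ends and *rejects* $r$. Otherwise it chooses $\eta$ so that the shares $s_a=(U_a-\eta)^+$ sum to $r$. It runs one agent for each species with $s_a>0$, replacing each bankrupt agent by a fresh one. When some species $a$ has had $m$ bankruptcies at the current shares, it sets $U_a=s_a$, dismisses all agents, and repeats from the test for rejection. The integer $m$ is chosen below.

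Since $\eta\ge(\sum_aU_a-r)/d$, the shares are set at most $J=\lceil d\ln(d/\varepsilon)\rceil$ times. The debts of all past and present agents sum to $rt-N$, where $t$ is the time elapsed in the episode and $N$ is its catch. Thus, throughout the episode,

$$rt-N\le\Delta:=Jdm(A_0\sqrt n+1).\tag{9}$$

We exclude two kinds of error. The first is that a species with $s_a\le S_a(r)$ has $m$ bankruptcies. This has probability at most $Jd2^{-m}$ per episode. Without it, if $r\le\rho$ then $U_a\ge S_a(\rho)$ at all times. Hence a rejection always implies $\rho\le r+\varepsilon$.

The second error is that $N>\rho t+\Delta$ at some time $t\le n$ when the lizard is on its perch. Put $b=e^\varepsilon-1$. From $e^{-y}\le1/(1+y)$ we get $(1+pb)e^{-\rho bh}-1\le b(p-\rho h)^+$. By (1), $\exp(\varepsilon N-\rho bt)$ is then a supermartingale in waiting time. Since $b-\varepsilon\le\varepsilon^2$, the second error has probability at most $e^{1-\varepsilon\Delta}\le e^{1-m}$ per episode.

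*Choice of targets.* Start with $R=1$ and $\delta=1/2$, and repeat the following until time $n$.

- If $R\le8\varepsilon$, stop foraging.
- Otherwise, if $R<2\delta$, halve $\delta$.
- Otherwise run an episode with target $r=R-\delta$ until it rejects or has lasted $\Delta/\delta$, finishing any chase in progress. If it rejects, set $R=r+\varepsilon$. If not, halve $\delta$.

Before time $n$, $\delta$ is halved only when $\delta>R/2>4\varepsilon$ or $\delta\ge\Delta/n\ge4\varepsilon$. So $\delta\ge2\varepsilon$ throughout, and $\delta$ takes $O(\log n)$ values.

Suppose that no error has occurred. Then $R\ge\rho$. An episode that runs its full length has $r\le\rho+2\delta$, by (9) and the absence of the second error. So $R-\rho\le3\delta$ just before each halving. Each rejection lowers $R$ by at least $\delta/2$, so there are at most 13 episodes for each value of $\delta$.

Every episode has $r\ge\delta$ and lasts at most $\Delta/\delta+1/r$. By (9), it has $\rho t-N\le\delta t+\Delta\le2\Delta+1$. Stopping costs at most $8\varepsilon n=8\sqrt n$. Without errors, therefore, $\rho T-N_T\le C\Delta\log n$.

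There are $O(\log n)$ episodes up to the first error. Taking $m=\lceil C\log(dn)\rceil$ with $C$ large makes the probability of any error at most $1/n$, so errors add at most 1 to the regret. Finally, $\Delta\le Cd^2\sqrt n\log^2(dn)$. ∎

## 5. Discussion

Under Poisson arrivals, a lizard that can rank its prey and judge the length of a chase needs no other knowledge of its habitat. In the worst case its ignorance costs it a constant times the square root of the optimal catch, and additional memory can improve only the constant. This holds for escape probabilities that are unknown and discontinuous, provided that (M) is satisfied.

Littlestone observed, as reported in [5], that the optimal lizard in Roughgarden's wedge runs for twice as long as it waits. He suggested learning by adjusting this ratio. The optimal ratio varies from one habitat to another, but it remains the right coordinate: it equals $L-1$, and the analysis above is carried out in terms of $L$.

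We do not claim that anoles use our algorithm. It needs a source of randomness, exact comparison of ranks, and counters that grow with age. The constant that our proof gives is large. The guarantee is also a worst-case one. When prey values are known and the habitat is smooth, the results of [10, 14] suggest that averaging rules do better.

Theorem 4 is weaker than Theorem 1. We do not know whether regret $C\sqrt{d\rho T}$ can be attained for $d$ species with $O(d)$ registers and no prior information. We also leave open the case in which the duration of a chase cannot be judged in advance. Finally, competition between lizards makes the arrivals seen by each of them non-Poisson, so it lies outside our model.

## Appendix

*Ties.* Give each prey an independent uniform tag, store it with the rank, and order prey by rank and then by tag. Let $H$ be the distribution function of the rank. Then $H(x-)+\text{tag}\cdot(H(x)-H(x-))$ is uniform on $[0,1]$ and almost surely induces the same order. The original rank is a nondecreasing function of it, so (M) is preserved. The algorithm uses ranks only through comparisons, so it need not know $H$.

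*Compensation.* Let $f_t$ be a nonnegative function of the type of a prey, determined by the history before time $t$. The expected sum of $f_t$ over arriving prey equals $\mathrm E\int\!\!\int f_t\,d\mu\,dt$. The same formula applies to free captures and to the alarm. We also use the fact that, on a clock that runs only while the lizard waits, arrivals form a Poisson process with intensity $\mu$ under every strategy.

*Relative entropy.* Poisson processes with rates $\alpha$ and $\beta$, observed for time $W$, have relative entropy $W(\alpha\ln(\alpha/\beta)-\alpha+\beta)\le W(\alpha-\beta)^2/\beta$. By Pinsker's inequality, total variation distance is at most the square root of half the relative entropy.
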